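# Manifold Approximation in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how to fit a $k$-dimensional manifold to an arbitrary set of $n$ points in $\mathbb R^d$. The manifold must lie in the unit ball and have reach at least $\rho$ and volume at most $V$. Its fit is the $L_\tau$ norm of its distances to the points, for some $1\le\tau\le\infty$. For fixed $k,\rho,V,\tau$ and $\varepsilon$, we give a randomized algorithm that, with probability at least $1/2$, finds a manifold whose fit is within a factor $1+\varepsilon$ of the optimum. This manifold meets the three constraints up to factors $1\pm\varepsilon$, and may use a constant number of additional coordinates. The algorithm takes $O(nd\log^{c}(n\Delta))$ time on a real RAM, where $c$ is an absolute constant and $\Delta$ bounds the norms of the points and the reciprocals of their mutual distances. The main tool is a multiscale system of functions adapted to the data. It also yields, within the same time bound, interpolants whose $C^2$ norm is within $1+\varepsilon$ of the least possible, for points in the unit ball of any fixed dimension.

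**Keywords** Dimension reduction · Manifold fitting · Reach · Whitney extension

## 1 Introduction

The simplest way to summarize high-dimensional data is to fit a flat. Shyamalkumar and Varadarajan [23] showed that this can be done about as fast as the data can be read. For fixed $k$, $\tau\ge1$ and $\varepsilon$, they find in $O(nd)$ time a $k$-flat whose $L_\tau$ fit to $n$ points in $\mathbb R^d$ is within $1+\varepsilon$ of the best. One of their motivations is the discovery of *curved* low-dimensional structure. Here we prove a comparable theorem for the curved problem itself.

A manifold can pass through any finite set, so its complexity must be restricted. Following Fefferman, Mitter and Narayanan [13], we restrict its volume and its *reach*. The reach is the largest number such that every point closer than it to the manifold has a unique nearest point there.

Let $H$ be the union of the spaces $\mathbb R^1\subset\mathbb R^2\subset\cdots$. A *$k$-manifold* is a compact $k$-dimensional $C^2$ submanifold, without boundary, of one of these spaces. It need not be connected. Let $\mathcal G=\mathcal G(k,\rho,V)$ consist of the $k$-manifolds in the unit ball of $H$ with reach at least $\rho$ and volume at most $V$. The *manifold fitting* problem for a finite set $P\subset\mathbb R^d$ is to minimize
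$$\mathcal{RD}_\tau(M,P)=\Big(\sum_{p\in P}d(p,M)^\tau\Big)^{1/\tau}$$
over $M\in\mathcal G$. For $\tau=\infty$ we take the largest distance.

We briefly review what is known. For arbitrary data and $\tau=2$, the algorithm of [13] decides a gap version of the problem. It relaxes the reach, the volume and the error by factors depending on $k$, and its running time is exponential in the sample size. Faster algorithms assume that the points are drawn from all over a manifold and perturbed by Gaussian noise [11, 12, 26]. In that model, [11] outputs a manifold of reach $\Omega(\rho/k^6)$.

A closely related problem is to interpolate $n$ values in a fixed dimension by a function of least $C^2$ norm. Fefferman and Klartag [9] achieve a constant factor in $O(n\log n)$ time. Fefferman achieves $1+\varepsilon$ in polynomial time [7], and in $O(n\log n)$ time in the plane [8]. We know of no nearly linear bound for the factor $1+\varepsilon$ in dimension three or more.

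### 1.1 Results and Techniques

**Theorem 1.1** *Fix $k\ge1$, $0<\rho\le1$ and $V$ such that $\mathcal G$ is nonempty, and fix $\tau\in[1,\infty]$ and $0<\varepsilon<1$. There are a constant $m$ and a randomized algorithm with the following property. The input is a number $\Delta\ge2$ and a set $P$ of $n$ points in $\mathbb R^d$, with norms at most $\Delta$ and mutual distances at least $1/\Delta$. The algorithm takes $O(nd\log^c(n\Delta))$ time, where $c$ is an absolute constant. With probability at least $1/2$ it returns a $k$-manifold $\hat M$ in the ball of radius $1+\varepsilon$ of $\mathbb R^{d+m}$, with reach at least $(1-\varepsilon)\rho$ and volume at most $(1+\varepsilon)V$, such that*
$$\mathcal{RD}_\tau(\hat M,P)\le(1+\varepsilon)\,\mathcal{RD}_\tau(M,P)\qquad\text{for every }M\in\mathcal G.$$

There is no additive error. The output has the form $F(N)$, where $N$ is a semialgebraic manifold of constant complexity and $F$ can be evaluated in $d\log^{O(1)}(n\Delta)$ time. We use a real RAM with floors, powers, and roots of polynomials of constant degree. The algorithm contains a finite list of manifolds that depends only on the fixed parameters. The list comes from a compactness argument, and we do not estimate the constant factor in the running time.

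Our main tool has a second consequence, proved in the Appendix. Write $\|f\|_{C^2}=\max_{0\le i\le2}\sup_x\|D^if(x)\|$, using operator norms.

**Theorem 1.2** *Fix $s\ge1$ and $0<\varepsilon<1$. Let $x_1,\dots,x_n$ lie in the unit ball of $\mathbb R^s$ at mutual distances at least $1/\Delta$, where $\Delta\ge 2$, and let $y_1,\dots,y_n\in\mathbb R^d$. In $O(nd\log^c(n\Delta))$ deterministic time, with $c$ absolute, one can compute $f:\mathbb R^s\to\mathbb R^d$ with $f(x_p)=y_p$ for all $p$ and with $\|f\|_{C^2}$ at most $1+\varepsilon$ times the infimum over all such functions.*

There are two obstacles to Theorem 1.1.

The first arises even if we know where each point belongs on the manifold. We then face a convex program that bounds the second derivatives of a map and its errors at the data. The optimal error may be tiny and the data may cluster along thin sets at many scales, so the program is badly conditioned. We construct a family of functions, which we call a *frame*, in which the $C^2$ norm and the $L_\tau$ norm on the data are both diagonal up to polylogarithmic factors. Given a frame, a first-order method needs only polylogarithmically many iterations.

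The frame is built from fine scales to coarse ones. Done directly, this loses a constant factor per scale, and thus a power of $n\Delta$ in all. Instead, we use the frame from the finer scales to *optimize* the functions at the next scale. The accumulated loss is then removed at every step.

The second obstacle is that the problem is nonconvex and $d$ is large. We maintain a subspace $S$ of constant dimension, guess a coarse model of the optimal manifold in $S$ and a few unused coordinates, and solve a convex program over deformations of the model. If the program fails, its dual solution gives a distribution on residuals and derivatives. A vector drawn from it is likely to correlate with the part of the optimal manifold that $S$ misses. We add the vector to $S$, and a constant number of such improvements suffice.

### 1.2 Discussion of Related Work

Sampling a witness to nonoptimality and using it to improve a subspace is the method of [23], which builds on Har-Peled and Varadarajan [15]. Later work on flats obtained dimension reductions and small core-sets [4, 5, 16, 24]. Core-sets that preserve every fit are unavailable here. If $P$ lies on a manifold that meets the constraints strictly, a small bump moves the manifold off any one point and off no other.

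Enumerating coarse manifolds and optimizing over their deformations is the strategy of [13]. Our coarse manifolds come from a theorem of Fefferman et al. [10]. Convex sets of attainable jets are central to [9], although we compute them differently. Turning a polylogarithmic preconditioner into a $(1+\varepsilon)$-approximation follows Sherman's maximum flow algorithm [22], and letting a solver build its own preconditioner follows Peng [20]. Multiscale bases computed by local optimization appear in Owhadi's work on elliptic equations [19].

**Organization of the Paper** Section 2 collects geometric lemmas. Section 3 constructs frames and uses them to fit smooth functions of a constant number of variables. Section 4 proves Theorem 1.1.

## 2 Preliminaries

We write $\pi_W$ for the orthogonal projection onto a subspace $W$. For a family of vectors, $\|(y_p)\|_\tau$ is the $\ell_\tau$ norm of their lengths. The *jet* of $f$ at $z$ is $(f(z),Df(z))$. We fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/400]$ and vanishes on $[1/100,\infty)$.

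The first lemma is standard; compare [7].

**Lemma 2.1** *For a finite $Z\subset\mathbb R^s$, with $s$ fixed, one can list $O(|Z|)$ linear* Whitney functionals *$\mu$ in $O(|Z|\log 2|Z|)$ time. Each is a real combination of entries of the jets at two points of $Z$, and satisfies $\|\mu(f)\|\le\|f\|_{C^2}$. If they all have norm at most $1$ on some $H$-valued jets, then these are the jets of a function with $\|f\|_{C^2}\le C_W$, where $C_W=C_W(s)\ge1$.*

*Proof* Take $f(z)$, $\partial_if(z)$, and the quotients
$$\frac{f(z')-f(z)-Df(z)(z'-z)}{\|z'-z\|^2},\qquad\frac{\partial_if(z')-\partial_if(z)}{\|z'-z\|}.$$
With all pairs $z\neq z'$, the last assertion is Whitney's theorem [25]. His extension is linear, so it applies to vector values. Now keep one pair from each member of a well-separated pair decomposition [3] with small parameter $\kappa$. Let $A$ and $A'$ be the largest quotients over all pairs and over kept pairs. Passing from a pair to its representatives gives $A\le C(s)(A'+\kappa A)$, so $A=O(A')$. □

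In the rest of this section and in Sect. 4, we rescale so that the members of $\mathcal G$ have reach at least $1$ and lie in the ball of radius $R=1/\rho$. We keep the name $V$ for the rescaled volume bound. The number $r>0$ is sufficiently small in terms of $k$ and $\varepsilon$. In geometric estimates, $O(\cdot)$ hides constants depending *only on $k$*.

A manifold $M$ has reach at least $\rho'$ if and only if $d(b-a,T_aM)\le\|b-a\|^2/2\rho'$ for all $a,b\in M$ [6, Theorem 4.18]. For $M\in\mathcal G$ we also use the following facts [13, 18].

- A unit-speed $C^2$ curve in $M$ has normal acceleration at most $1$.
- Points at distance $\lambda\le1/2$ are joined by a geodesic of length at most $\lambda+2\lambda^2$.
- $M$ has an $r^2$-net of $m=O(Vr^{-2k})$ points. This is the $m$ of Theorem 1.1.

Suppose a $C^2$ map $\Theta:M\to H$ moves points by $O(r^2)$ and has second derivative $O(1)$ along unit-speed geodesics. Then
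$$\|D\Theta\,v-v\|=O(r)\|v\|,\qquad\|\Theta(b)-\Theta(a)-(b-a)\|=O(r)\|b-a\|\tag{1}$$
for tangent vectors $v$ and points $a,b\in M$. The first bound is Taylor's formula on a geodesic of length $r$. The second follows by integration if $\|b-a\|\le1/2$, and is immediate otherwise. In particular, $\Theta$ is an embedding.

**Definition 1** A *model* is a smooth $k$-manifold $N$ of reach greater than $r/4$ whose nearest-point map $\Pi$ satisfies $\|D^2\Pi\|\le K$ within distance $r/4$ of $N$. It *follows* $M$ if their Hausdorff distance is at most $Kr^2$. Here $K=K(k)$ is the constant of Lemma 2.2.

For $x\in N$, let $\pi_x$ be the projection onto $T_xN$. Since $D\Pi(x)=\pi_x$, this projection changes at rate $O(1)$ along $N$, and $D\Pi(y)=\pi_{\Pi(y)}+O(r)$ within distance $r/4$ of $N$.

**Lemma 2.2** *For a suitable $K=K(k)$ and every $s$, there is a finite list $\mathcal L_s$ of semialgebraic models in $\mathbb R^s$ with two properties. Each model in the list follows some member of $\mathcal G$. Each $M\in\mathcal G$ lying within $2r^2$ of $\mathbb R^s$ is followed by a model in the list.*

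*Proof* We use the following consequence of [10, Theorem 2]. Suppose that through each $x\in X\subset\mathbb R^s$ there is a $k$-flat whose intersection with $B(x,r)$ is within Hausdorff distance $\delta$ of $X\cap B(x,r)$, and that $\delta/r$ is small in terms of $k$. Then there is a closed smooth $k$-dimensional submanifold within Hausdorff distance $5\delta$ of $X$, with reach at least $r/3$ and with $\|D^2\Pi\|=O(\delta/r^2)$ on its $r/3$-neighborhood.

Let $X$ be the projection of $M$ onto $\mathbb R^s$. This projection satisfies (1). By the facts above, the projected tangent flats of $M$ meet the hypothesis with $\delta=O(r^2)$. So some model in $\mathbb R^s$ follows $M$.

A compact smooth submanifold can be approximated in the $C^4$ topology by smooth semialgebraic ones [17]. After doubling $K$, we may therefore take the model to be semialgebraic. Finally, the sets $X$ lie in a fixed ball of $\mathbb R^s$, so they have a finite $r^2$-net in the Hausdorff metric. Keep one model for each member of this net, and enlarge $K$ once more. □

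Since $\mathcal G$ is invariant under linear isometries, we may place $\mathcal L_s$ in any $s$-dimensional subspace. The next two lemmas show that the manifolds of good reach near a model are described by the *convex* conditions
$$\|F-\Pi\|=O(r^2),\quad\|DF-\pi_{\Pi}\|=O(r),\quad\|D^2F\|=O(1),\quad\|(I-\pi_{\Pi})D^2F\|\le1+O(r).\tag{2}$$
Here $\pi_\Pi$ at a point $y$ means $\pi_{\Pi(y)}$.

**Lemma 2.3** *Let $N$ follow $M\in\mathcal G$. On the $r/8$-neighborhood of $N$, let $\Sigma$ be a $C^2$ map with $\|D^i(\Sigma-\mathrm{id})\|=O(r^{2-i})$ for $i\le2$, and let $\Psi=\Pi\circ\Sigma$. Then $\Psi|_M$ satisfies (1) and is a diffeomorphism onto $N$. The map $F=(\Psi|_M)^{-1}\circ\Pi$ satisfies (2) on that neighborhood.*

*Proof* The hypotheses of (1) hold for $\Psi|_M$, so it is an embedding whose image is open and closed in $N$. Each $x\in N$ is within $O(r^2)$ of the image, and $\Pi$ maps the connecting segment to a path in $N$. So the image is $N$. By (1), corresponding tangent spaces make an angle $O(r)$.

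The first bound in (2) is clear. The second follows from $D\Psi\,DF=D\Pi$ and (1). For a unit vector $v$, the curve $\beta(t)=F(y+tv)$ lies in $M$ and has speed at most $1+O(r)$. Hence the part of $\beta''$ normal to $M$ has length at most $1+O(r)$. Also
$$D\Psi\,\beta''=D^2\Pi(v,v)-D^2\Psi(\beta',\beta')=O(1),$$
so by (1) the tangential part is $O(1)$. Together with the angle bound, this gives the last two bounds. □

**Lemma 2.4** *Let $N$ follow $M\in\mathcal G$. Let $F$ be a $C^2$ map, defined near $N$ in a subspace containing $N$, that satisfies (2) at the points of $N$. Then $F$ is $2$-Lipschitz on $N$, and $F(N)$ is a $k$-manifold of reach at least $1-O(\sqrt r)$ and volume at most $(1+O(r))V$.*

*Proof* Both $\Pi|_M$ and $\Theta=F\circ\Pi|_M$ satisfy (1), and $\Theta(M)=F(N)$ by Lemma 2.3. This proves everything except the reach. Take $a,b\in M$, let $\lambda=\|b-a\|$, and let $\hat T$ be the tangent space of $F(N)$ at $\Theta(a)$. By (1) and Federer's criterion, it suffices to show that
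$$d\big(\Theta(b)-\Theta(a),\hat T\big)\le(1+O(\sqrt r))\lambda^2/2.$$
If $\lambda>\sqrt r$, then (1) bounds the left side by $\lambda^2/2+O(r)\lambda$, which is enough.

Otherwise, join $a$ to $b$ by a unit-speed geodesic of length at most $\lambda+2\lambda^2$. Let $\gamma$ be its image under $\Pi$, and let $\beta=F\circ\gamma$. Then $\beta''=D^2F(\gamma',\gamma')+DF\,\gamma''$ has length $O(1)$. By (2), it is within $1+O(r)$ of $T_{\gamma(t)}N$. That space makes an angle $O(\sqrt r)$ with $\hat T$, so $d(\beta'',\hat T)\le1+O(\sqrt r)$. Since $\beta'(0)\in\hat T$, integrating twice finishes the proof. □

## 3 Fast Fitting of Smooth Functions

Let $\Omega$ be a ball in $\mathbb R^s$. We are given *targets* $y_1,\dots,y_n\in\mathbb R^d$, *sites* $x_p\in\Omega$, and a number $b>0$. Some indices may have no site, and for them $f(x_p)$ means $0$. The *loss* of $f$ is $\|(f(x_p)-y_p)\|_\tau$.

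A *condition* is an inequality
$$\|A\,D^if(x)-a\|\le t\qquad(x\in B).$$
Here $B\subset\Omega$ is a ball, $i\in\{0,1,2\}$, and $a$ is a symmetric $i$-linear map into $\mathbb R^d$. The map $A$ is an orthogonal projection of $H$ whose kernel is a subspace of $\mathbb R^d$ of dimension at most $s$.

We are given a list of conditions and numbers $\Lambda\ge1$ and $0<\eta\le1$. A map $f:\mathbb R^s\to H$ *conforms* if $\|f\|_{C^2}\le\Lambda$ and each condition holds on the concentric ball of twice the radius. A *solution* is a $C^2$ map $\Omega\to\mathbb R^d$ with loss at most $(1+\eta)b$ that satisfies each condition with $t+\eta$ in place of $t$.

In this section $s,\Omega,\tau,\Lambda,\eta$, the number of conditions, their radii and their bounds $t$ are constants. The integer $L\ge2$ is such that $n$, $b$, $1/b$ and all $\|y_p\|$ are at most $2^L$. The notation $\tilde O$ hides a constant factor and a power of $L$ with an absolute exponent.

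**Theorem 3.1** (a) *A deterministic $\tilde O(nd)$-time algorithm returns a solution or reports failure. It succeeds if some conforming $f^*$ has loss at most $b$.*

(b) *Given also $e_1,\dots,e_n\in\mathbb R^d$, an $\tilde O(nd)$-time algorithm* `Fit` *returns either a solution or a random unit vector $u\in\mathbb R^d$. Suppose that the following hold.*

- (H1) *$\|(e_p)\|_\tau\le\Lambda b$, and some $f_1:\mathbb R^s\to H$ with $\|f_1\|_{C^2}\le\Lambda$ has loss at most $\Lambda b$.*
- (H2) *There are a finite-dimensional subspace $W\subset H$, a linear map $T$ with $\|Ty-y\|\le2\|\pi_Wy\|$ for all $y$, a conforming $f^*$, and numbers $t_p\ge0$ with $\|(t_p)\|_\tau\le b$, such that*
$$\|f^*(x_p)-Ty_p\|\le t_p+2\|\pi_We_p\|\qquad\text{for all }p.$$

*If a vector is returned, then $\mathbb E\|\pi_Wu\|\ge c_0\eta/\Lambda$, where $c_0>0$ is an absolute constant.*

The algorithm is not given $W$ or $T$. It will matter that $c_0$ does not depend on $s$.

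### 3.1 Optimizing with a Frame

In this subsection and the next, $Z$ is a subset of $[0,1)^s\cap2^{-L}\mathbb Z^s$ containing the sites. We store a function by its jets on $Z$. Put
$$|g|=\|(g(x_p))\|_\tau,\qquad\|g\|_b=\max\{\|g\|_{C^2},|g|/b\}.$$

**Definition 2** A *frame* for $(Z,b)$ is a family of $\tilde O(|Z|)$ real $C^2$ functions $a_\nu$ with weights $w_\nu>0$. The functions have $\tilde O(|Z|)$ nonzero jets on $Z$ in all, and for some $\alpha=O(L^3)$ the following hold.

- (F1) For all $c_\nu\in H$, we have $\|\sum c_\nu a_\nu\|_{C^2}\le\alpha\max\|c_\nu\|$ and $|\sum c_\nu a_\nu|\le\alpha\|(w_\nu c_\nu)\|_\tau$.
- (F2) Every $g:\mathbb R^s\to H$ with $\|g\|_b\le1$ has the same jets on $Z$ as a sum $\sum c_\nu a_\nu$ with $\max\|c_\nu\|\le\alpha$ and $\|(w_\nu c_\nu)\|_\tau\le\alpha b$.

Fix a constant $C$. A *program* asks for $g$ such that
$$\|\lambda_i(g)-y_i\|\le t_i\quad(i\in\mathcal I),\qquad\|(g(x_p)-y_p)\|_\tau\le t_0b.$$
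Here $\mathcal I$ is a separate set of $\tilde O(n+|Z|)$ indices, and $y_i\in\mathbb R^d$. Each $\lambda_i$ has the form $A_i\mu_i$, where $A_i$ is a projection as above and $\mu_i$ is a real combination of $O(1)$ entries of jets on $Z$. We require $\|\lambda_i(g)\|\le C\|g\|_b$.

The *residual* $\zeta(g)$ has components $\zeta_i=\lambda_i(g)-y_i$ and $\zeta_p=g(x_p)-y_p$. Its *violation* is
$$\mathrm{vio}(\zeta)=\max_i(\|\zeta_i\|-t_i)_++\big(\|(\zeta_p)\|_\tau/b-t_0\big)_+.$$

**Lemma 3.2** *Given a frame, a program and a constant $\eta'>0$, one can compute in $\tilde O((n+|Z|)d)$ time an $\mathbb R^d$-valued $\hat g$ and an affine function $\ell$ of the residual such that*
$$\mathrm{vio}(\zeta(\hat g))\le\ell(\zeta(g))+\eta'\qquad\text{for all }g:\mathbb R^s\to H\text{ with }\|g\|_b\le C.\tag{3}$$
*Moreover, $\ell(\zeta)\le0$ whenever $\mathrm{vio}(\zeta)=0$. The coefficient vectors of $\ell$ satisfy $\sum_i\|\xi_i\|\le3$ and $\|(\xi_p)\|_{\tau'}\le3/b$, where $\tau'$ is conjugate to $\tau$.*

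In particular, the violation is at most $\eta'$ if the program has a feasible $g$ with $\|g\|_b\le C$.

*Proof* We combine conditional gradients [14] with optimistic regularized leaders [21]. Let $q=O(L)$ be $2$ plus the natural logarithm of the total number of indices $i,p,\nu$, and let $q'$ be its conjugate. On our families, the $\ell_q$ and $\ell_\infty$ norms differ by a factor at most $3$, as do the $\ell_{q'}$ and $\ell_1$ norms. The squared norm of $\ell_u(H)$ is $2(u-1)$-smooth for $2\le u<\infty$ and $2(u-1)$-strongly convex for $1<u\le2$. This holds in $L_u$ [2], which contains $H$ isometrically.

Let $D_1=\|((\|\zeta_i\|-t_i)_+)\|_q$, and let $D_2$ be the second term of the violation. If $\tau=\infty$, use instead $D_2=\|((\|\zeta_p\|/b-t_0)_+)\|_q$. Each is the distance to a convex set.

Put $\tilde D=(D^2+\eta'^2/16)^{1/2}-\eta'/4$, which is convex. When the norm defining $D$ has exponent at least $2$, the function $\tilde D$ is $O(q)$-smooth in that norm. To see this, bound $D^2$ by the squared distance to a fixed nearest point, and use the concavity of the square root. Set
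$$(\Phi,\Phi')=(\tilde D_1+\tilde D_2,\,0)\ \text{ if }\tau\ge2,\qquad(\Phi,\Phi')=(\tilde D_1,\,D_2)\ \text{ if }\tau<2.$$
Then $\mathrm{vio}\le\Phi+\Phi'+\eta'/2$, and $\Phi+\Phi'$ vanishes where the violation does.

Let $u=\max(\tau,q')$ and
$$\mathcal C=\{c:\ \max\|c_\nu\|\le C\alpha,\ \|(w_\nu c_\nu)\|_u\le C\alpha b\}.$$
We regard functions of the residual as functions of $c$, through $g=\sum c_\nu a_\nu$. Let $G(c)=\|(w_\nu c_\nu)\|_u^2/b^2$ if $\tau<2$, and $G=0$ otherwise. Starting from $\bar c^{\,0}=0$, do the following for $j=1,\dots,h$.

1. Let $\ell_j$ be the tangent of $\Phi$ at the residual of $\bar c^{\,j-1}$.
2. Let $c^j$ minimize $\sqrt h\,G+\sum_{l\le j}\ell_l+\sum_{l<j}\ell'_l$ over $\mathcal C$.
3. Let $\ell'_j$ be a tangent of $\Phi'$ at the residual of $c^j$, and let $\bar c^{\,j}$ be the average of $c^1,\dots,c^j$.

Return $\bar c^{\,h}$ and $\ell=\frac1h\sum_j(\ell_j+\ell'_j)$. As an average of tangents, $\ell$ has the stated sign and coefficient bounds.

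By smoothness and (F1),
$$j\Phi(\bar c^{\,j})-(j-1)\Phi(\bar c^{\,j-1})\le\ell_j(c^j)+\tilde O(1)/j.$$
Summing, and using the convexity of $\Phi'$, gives
$$h(\Phi+\Phi')(\bar c^{\,h})\le\sum_j(\ell_j+\ell'_j)(c^j)+\tilde O(\log h).$$
Let $c^j_+$ be the minimizer in step 2 after $\ell'_j$ is added. Induction along the sequence $\ell_1,\ell'_1,\ell_2,\ell'_2,\dots$ gives the be-the-leader inequality
$$\sum_j\big(\ell_j(c^j)+\ell'_j(c^j_+)\big)\le h\min_{\mathcal C}\ell+\sqrt h\max_{\mathcal C}G.$$
If $\tau\ge2$, then $\ell'_j=0$. If $\tau<2$, then by (F1) the function $\ell'_j$ is $O(\alpha)$-Lipschitz in the norm $\sqrt G$. Strong convexity then gives $\ell'_j(c^j)-\ell'_j(c^j_+)=O(\alpha^2q/\sqrt h)$. In both cases
$$(\Phi+\Phi')(\bar c^{\,h})\le\min_{\mathcal C}\ell+\tilde O(1)/\sqrt h.$$
With (F2), this proves (3) for some $h=\tilde O(1)$.

In step 2, each $c_\nu$ points opposite to its linear coefficient, so all vectors stay in $\mathbb R^d$. If $u=\infty$, each length is as large as allowed. Otherwise the lengths are a common multiple of explicit numbers, truncated at $C\alpha$. Sorting the truncation points and bisecting finds the multiple with negligible error. So an iteration takes $\tilde O((n+|Z|)d)$ time. □

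### 3.2 Constructing a Frame

**Lemma 3.3** *A frame for $(Z,b)$ can be computed in $\tilde O(n+|Z|)$ time.*

*Proof* Fix a nonnegative piecewise polynomial $C^3$ function $\omega$, compactly supported in $(-1,1)^s$, whose integer translates sum to $1$. For $z\in2^{-j}\mathbb Z^s$ put
$$\omega_{j,z}(x)=\omega(2^j(x-z)),\qquad B_{j,z}=z+[-2^{-j},2^{-j})^s.$$
A *box of level $j$*, for $0\le j\le L+1$, is a product of half-open intervals, each made of one or two consecutive dyadic intervals of length $2^{-j}$. We consider only boxes $B$ that meet $Z$, and fix a base point $z_B\in Z\cap B$. If $B$ has level at most $j$, then a nonempty $B\cap B_{j,z}$ is a box of level $j$.

A *budget* for level $j$ is a power of two between $2^{-L-sj}$ and $2^L$. Let $|g|_B$ be defined like $|g|$, using only the sites in $B$. Let $\mathcal K(B,b)$ be the set of real $g$ with $\|g\|_{C^2}\le1$ and $|g|_B\le b$.

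A *local basis* for $(B,b)$ consists of $u_0,\dots,u_s\in\mathcal K(B,b)$, stored by their jets on $Z\cap B$. Their jets at $z_B$ must form a basis of $\mathbb R^{s+1}$ in which the jet of every $g\in\mathcal K(B,b)$ has coordinates of size at most $16C_W$. Taking inner products with unit vectors shows that the same bound then holds for $H$-valued $g$.

A box of level $L+1$ contains one point $z$ of $Z$. There the functions $\sin(x_i-z_i)$, together with the largest constant in $\mathcal K(B,b)$, form a local basis. For coarser levels we use two claims.

**Claim 1** Let $B$ be a box and $b$ a budget of level $i\le L$. Given the local bases of all finer levels, a frame for $(Z\cap B,b)$ can be computed in $\tilde O(|Z\cap B|)$ time.

**Claim 2** Given that frame, a local basis for $(B,b)$ can be computed in $\tilde O(1)$ time per site and point of $Z$ in $B$.

Each point lies in $O(1)$ boxes per level, and there are $O(L)$ levels and budgets. So the claims let us process all boxes, from fine to coarse, within the stated time. The frame for $[0,1)^s$, with $b$ rounded to a power of two, proves the lemma.

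*Proof of Claim 1* Let $g$ be $H$-valued with $\|g\|_{C^2}\le1$ and $|g|_B\le b$. For $j>i$, assign a budget $b_{j,z}$ to each box $B'=B\cap B_{j,z}$. Take $b$ if $j=i+1$, and otherwise the least budget that is at least $|g|_{B'}$. There are $O(2^{s(j-i)})$ such boxes of level $j$, they have bounded overlap, and $b\ge2^{-L-si}$. Hence
$$\|(b_{j,z})_z\|_\tau=O(b)\qquad\text{for each }j.\tag{4}$$
Let $g_{j,z}$ be the combination of the local basis for $(B',b_{j,z})$ that has the jet of $g$ at $z_{B'}$. At level $L+1$, the sum $\sum_z\omega_{L+1,z}\,g_{L+1,z}$ has the jets of $g$ on $Z\cap B$. Telescoping gives the following identity of jets on $Z\cap B$:
$$g=\sum_z\omega_{i+1,z}\,g_{i+1,z}+\sum_{j=i+1}^{L}\sum_{z,z'}\omega_{j,z}\,\omega_{j+1,z'}\,(g_{j+1,z'}-g_{j,z}).\tag{5}$$
The inner sum runs over pairs of boxes that share a point of $Z\cap B$.

We now define the frame, without reference to $g$. The *top block* consists of the $O(1)$ boxes $B\cap B_{i+1,z}$, each with budget $b$, and has level $i+1$. Any other *block* consists of a pair of boxes from (5), of levels $j$ and $j+1$, with any choice of their two budgets. It has level $j$.

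A coefficient vector for a block specifies a combination $f_\beta$ of the local basis of each member $\beta$. Let $A_\beta$ be the affine Taylor polynomial of $f_\beta$ at its base point $z_\beta$. For a block of level $j$, give the coefficient vectors the Euclidean norm whose square is
$$\sum\|\text{coefficient}\|^2+\sum_{\beta,\beta'}\Big(2^{4j}\|(A_\beta-A_{\beta'})(z_\beta)\|^2+2^{2j}\sum_{l}\|\partial_l(A_\beta-A_{\beta'})\|^2\Big).$$
Choose an orthonormal basis of the real coefficient vectors. Each basis vector gives one frame function, namely
$$\omega_{j,z}\,\omega_{j+1,z'}(f_{\beta'}-f_\beta)\qquad\text{or, for the top block,}\qquad f_{\beta_0}+\sum_\beta\omega_\beta(f_\beta-f_{\beta_0}).$$
Here $\beta_0$ is any member of the top block and $\omega_\beta$ is the cutoff belonging to $\beta$. The second function equals $\sum\omega_\beta f_\beta$ near $Z\cap B$, so in both cases the jets on $Z\cap B$ are known. The weight of a frame function is the sum of the budgets of its block.

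For a unit coefficient vector, $\|f_\beta\|_{C^2}=O(1)$. Taylor's formula gives $\|D^l(f_\beta-f_{\beta'})\|=O(2^{-j(2-l)})$ for $l\le2$ on the supports of the cutoffs. Therefore $\|a_\nu\|_{C^2}=O(1)$. Also $|a_\nu|_B=O(w_\nu)$, because each $f_\beta$ is evaluated only at sites in its own box. Every point of $\mathbb R^s$ lies in the supports of $O(L^3)$ frame functions. This proves (F1) and the bounds on size and time.

For the terms of (5), the $A_\beta$ are Taylor polynomials of $g$ at points $O(2^{-j})$ apart. So the corresponding coefficient vectors have norm $O(1)$, and so do their coordinates in the orthonormal bases. Each box occurs in $O(1)$ terms. By (4), $\|(w_\nu c_\nu)\|_\tau=O(Lb)$, which proves (F2). □

*Proof of Claim 2* The functions $1$ and $\sin(x_l-(z_B)_l)$, multiplied by $\min(1,b/n)$, lie in $\mathcal K=\mathcal K(B,b)$. So the jets at $z_B$ of members of $\mathcal K$ form a symmetric convex set between balls of radii $2^{-O(L)}$ and $2$.

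Let $\xi$ be a nonzero linear functional of that jet, with supremum $\xi^*$ on $\mathcal K$. Suppose we know that $\xi^*\le t$. Apply Lemma 3.2, with $d=1$ and $\eta'=1/4$, to the following program: all Whitney functionals of $Z\cap B$ have size at most $1$, $|g|_B\le b$, and $\xi(g)/t=1/2$. The last functional is allowed because $|\xi(g)|/t\le\|g\|_b$.

If the violation exceeds $1/4$, then $\xi^*\le t/2$, and we halve $t$. Otherwise Lemma 2.1 shows that $\hat g/2C_W$ has the jets of a member of $\mathcal K$ on which $\xi$ is at least $\xi^*/8C_W$. Starting from $t=2\|\xi\|$, we obtain such a member after $O(L)$ halvings. The factor $8C_W$ does not depend on the quality of the frame, which affects only the running time.

We now compute a barycentric spanner as in [1]. Start with the $s+1$ functions above. Approximately maximize each coordinate functional of the current basis. Whenever a value of at least $2$ is found, replace the corresponding basis function. This at least doubles the absolute determinant of the jets, so it happens $O(L)$ times. At the end, every coordinate is at most $16C_W$ on $\mathcal K$. This proves the claim and the lemma. □

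### 3.3 From Finite Sets to Functions

Whitney's theorem loses a constant factor. To retain the factor $1+\varepsilon$, we use a more faithful extension from a larger set.

**Lemma 3.4** *Let $X\subset\Omega\cap2^{-J}\mathbb Z^s$ have at most $n$ points, where $J=O(L)$, and let $\theta$ be a small constant power of two. In $\tilde O(n)$ time one can construct a set $Z\supset X$ in $\theta^22^{-J}\mathbb Z^s$, within distance $1$ of $\Omega$, a set of* test points*, and a linear operator $Q$. For $\|f\|_{C^2}\le1$ and $i\le2$, the following hold with $C=C(s)$.*

1. *$Qf=f$ on $X$.*
2. *$D^iQf(x)$ is within $C\theta$ of the convex hull of the values of $D^if$ on $B(x,\theta)$.*
3. *Each $x\in\Omega$ is within $\theta$ of a test point $z$ with $\|D^iQf(x)-D^iQf(z)\|\le C\theta$.*
4. *At points of $\Omega$ and at test points, each partial derivative of $Qf$ of order $i$ is a real combination of $O(1)$ values of $f$ on $Z$. The coefficients can be found in $\tilde O(1)$ time.*

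*Proof* Let $\psi$ be an even $C^3$ probability density on the unit ball that is a product of piecewise polynomials in the coordinates. For $0\le j\le J$, let $\psi_j$ be its dilate to radius $h_j=\theta2^{-j}$. Interpolate $f$ multilinearly on the grid of spacing $\theta h_j$, and convolve with $\psi_j$ to obtain $f_j$. The interpolation error is $O(\theta^2h_j^2)$. With constants depending only on $s$, it follows that
$$f_j-f=O(h_j^2),\quad D(f_j-f)=O(h_j),\quad D^2f_j=D^2f*\psi_j+O(\theta^2),\quad D^3f_j=O(1/h_j).$$

Let $\chi_j$ be the sum of the $\omega_{j,z}$ with $d(z,X)\le2\sqrt s\,2^{-j}$, except that $\chi_{J+1}=0$. The functions $\beta_j=\chi_1\cdots\chi_j(1-\chi_{j+1})$, for $0\le j\le J$, are nonnegative and sum to $1$. They satisfy $D^l\beta_j=O(2^{lj})$ for $l\le3$. On the support of $\beta_j$, the number $2^{-j}$ is comparable to $\delta(x)=\min\{1,2^{-J}+d(x,X)\}$. Define
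$$Qf=\sum_j\beta_jf_j+\sum_{x\in X}\big(f(x)-f_J(x)\big)\omega_{J,x}.$$
Since $\beta_J=1$ on $X$, property 1 holds.

When we differentiate $\sum\beta_j(f_j-f)$ up to twice, the terms containing a derivative of $\beta_j$ total $O(\theta)$. The second sum in $Qf$ has $C^2$ norm $O(\theta^2)$. This gives property 2.

In the same way, subtracting one of the $f_j$ active at $x$, we get $D^3Qf(x)=O(1/(\theta\delta(x)))$. So property 3 holds if each $x\in\Omega$ has a test point within $\theta^2\delta(x)$. Such test points, and the grid points needed for property 4, number $O(n)$ at each level. □

*Proof of Theorem 3.1* Move each site to a nearby point of $\Omega\cap2^{-J}\mathbb Z^s$. The functions whose losses we compare have gradients bounded by a constant. So for some $J=O(L)$, this changes their values by at most $\eta b/4n$. Apply Lemma 3.4 to the moved sites. After a translation and a constant dilation, Lemmas 3.2 and 3.3 apply to the resulting $Z$, with $O(L)$ in place of $L$.

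Let $\mathcal P(b)$ be the following program in $f$.

- Every Whitney functional of $Z$ has norm at most $\Lambda$.
- The loss is at most $(1+\eta/4)b$.
- For each condition, $\|(A\,D^iQf(z)-a)(v,\dots,v)\|\le t+\eta/4$. Here $z$ runs over the test points within $\theta$ of its ball, and $v$ runs over a $\theta$-net of the unit sphere.

Take $\theta$ sufficiently small. By property 2, all the real functionals $\mu_i$ involved satisfy $\|\mu_i(f)\|\le2\|f\|_{C^2}$, and every conforming map meets the first and third groups of constraints. Conversely, suppose the violation of $f$ is at most $\eta/4$. By Lemma 2.1 we may assume $\|f\|_{C^2}\le2C_W\Lambda$. Properties 1 and 3 then show that $Qf$ is a solution. We return a function only in this situation.

(a) We solve $\mathcal P(2^jb)$ to violation $\eta/4$ for $j$ decreasing to $0$. We start with $f=0$ and with a value $j=O(L)$ for which its loss is at most $2^jb$. At each step the unknown is the change $g$ in the current $f$. The choice $g=f^*-f$ is feasible and has $\|g\|_{2^jb}=O(1)$, so Lemma 3.2 succeeds.

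(b) First apply (a) with loss bound $\Lambda b$ and with the conditions $\|D^if\|\le\Lambda$, $i\le2$, on the ball obtained by increasing the radius of $\Omega$ by $3$. By (H1), this succeeds. Multiply the result by a radial cutoff that equals $1$ near $\Omega\cup Z$. We obtain $f_0$ with $\|f_0\|_{C^2}\le c_1\Lambda$ and loss at most $c_1\Lambda b$, where $c_1$ is *absolute*.

Now apply Lemma 3.2 to $\mathcal P(b)$, with unknown $f-f_0$ and $\eta'=\eta/8$. If the violation is at most $\eta/4$, return the solution. Otherwise let $u_i=\mu_i(f_0)$ and $u_p=f_0(x_p)-y_p$. Pick one of the vectors $u_i,u_p,e_p$ with probability proportional to
$$\|\xi_i\|\|u_i\|,\qquad\|\xi_p\|\|u_p\|,\qquad\|\xi_p\|\|e_p\|,$$
respectively, and return it normalized. By Hölder's inequality these weights total at most $c_2\Lambda$, with $c_2$ absolute. If (a) fails or the weights all vanish, return any unit vector.

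For the analysis take $f=f^*+(I-T)f_0$. By (H1) and (H2), $\|f-f_0\|_b=\|f^*-Tf_0\|_b=O(\Lambda)$. So (3) gives $\ell(\zeta)\ge\eta/8$ for the residual $\zeta$ of $f$. Its components are
$$\zeta_i=\zeta_i(f^*)+A_i(I-T)u_i,\qquad\zeta_p=\big(f^*(x_p)-Ty_p\big)+(I-T)u_p.$$
By (H2), $\zeta$ differs from a residual of violation zero by at most $2\|\pi_Wu_i\|$ in component $i$, and by at most $2\|\pi_Wu_p\|+2\|\pi_We_p\|$ in component $p$. Since $\ell\le0$ on that residual,
$$\frac\eta{16}\le\sum_i\|\xi_i\|\|\pi_Wu_i\|+\sum_p\|\xi_p\|\big(\|\pi_Wu_p\|+\|\pi_We_p\|\big).$$
Dividing by the total weight gives $\mathbb E\|\pi_Wu\|\ge\eta/(16c_2\Lambda)$. □

## 4 Efficient Computation of Good Manifolds

We return to the scaling and conventions of Sect. 2.

### 4.1 The Algorithm

The procedure `Good-Manifold` takes $P$ and a guess $\sigma$ for the optimal fit. Let $Y$ be spanned by coordinates $d+1,\dots,d+m$. All calls to `Fit` use $\eta=r^2$ and $\Lambda=K_3R/r^2$, and take $\Omega$ to be the ball of radius $R+2$. The constants $K_1,K_2,K_3\ge1$ depend only on $k$ and are fixed in the analysis.

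The procedure maintains a subspace $S\subset\mathbb R^d$, initially any line. It performs a constant number of the following rounds, and fails if none of them returns a manifold.

**Step 1: fit a graph over $S$.** Let $v_p=\pi_Sp$. Give $p$ the target $p-v_p$, and give it the site $v_p\in S$ if $\|v_p\|\le R+1$. Impose the conditions
$$\|D^ig\|\le6K_1r^{2-i}\qquad(i=0,1,2)$$
on $\Omega$. Call `Fit`, with all $e_p=0$, for $b=2^j\sigma$. Start with the least $j\ge2$ for which $b\ge nR+\sigma$, and decrease $j$ to $2$. If a call returns a vector, go to Step 3. Otherwise let $g$ be the last solution and put
$$e_p=p-v_p-g(v_p),$$
reading $g(v_p)$ as $0$ if $p$ has no site. Then $\|(e_p)\|_\tau\le8\sigma$.

**Step 2: deform a model.** Pick a model $N$ uniformly from the list of Lemma 2.2, placed in $E=S\oplus Y$. Call $p$ *near* if $d(p,N)\le r^{3/2}$, and *far* otherwise. A near point has site $x_p=\Pi(p)\in E$ and target $p$. A far point has no site, and its target is a vector of length $d(p,N)$ in $Y$. For each $x$ in a fixed $r^2$-net of $N$, impose on the ball $B(x,r^2)\subset E$ the conditions
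$$\|F-x\|\le K_2r^2,\quad\|DF-\pi_x\|\le K_2r,\quad\|D^2F\|\le K_2,\quad\|(I-\pi_x)D^2F\|\le1+K_2r.$$
Call `Fit` in $\mathbb R^{d+m}$, with $b=(1+K_2\sqrt r)\sigma$ and the vectors $e_p$ of Step 1. If it returns a solution $F$, return $F(N)$.

**Step 3: enlarge $S$.** Add to $S$ the projection onto $\mathbb R^d$ of the vector returned by `Fit`.

### 4.2 Running Time

We use only guesses with $|\log\sigma|=O(\log(n\Delta))$, so we may take $L=O(\log(n\Delta))$. The dimension of $E$ is bounded by a constant. Computing $d(p,N)$, and $\Pi(p)$ for a near point, requires projecting $p$ onto $E$ and solving a semialgebraic problem of constant size. This takes $O(d)$ time per point. A round makes $O(L)$ calls to `Fit`, so the procedure takes $\tilde O(nd)$ time.

### 4.3 Performance

**Lemma 4.1** *Any manifold returned by* `Good-Manifold` *lies in the ball of radius $R+O(r^2)$. It has reach at least $1-O(\sqrt r)$, volume at most $(1+O(r))V$, and fit at most $(1+O(\sqrt r))\sigma$.*

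*Proof* The solution $F$ satisfies (2) on $N$, so Lemma 2.4 applies. A near point has $d(p,F(N))\le\|F(x_p)-p\|$. A far point has
$$d(p,F(N))\le d(p,N)+O(r^2)\le(1+O(\sqrt r))\,d(p,N).$$
So the fit is at most $1+O(\sqrt r)$ times the loss of $F$. □

**Lemma 4.2** *If some $M\in\mathcal G$ has $\mathcal{RD}_\tau(M,P)\le\sigma$, then* `Good-Manifold` *returns a manifold with probability at least a positive constant.*

*Proof* By shifting the coordinates beyond the $d$th, we may assume $M\perp Y$. Let $a_1,\dots,a_m$ be an $r^2$-net of $M$. We measure progress by
$$\mathrm{pot}(S)=\sum_jd(a_j,S)^2\le mR^2.$$
In a given round, consider the quadratic form $\sum_j\langle u,a_j\rangle^2$ on $S^\perp$. Let $W$ be spanned by its eigenvectors with eigenvalues above $r^4$. Then $\dim W\le m$ and $W\perp E$. Every $a_j$ is within $r^2$ of $U=S\oplus W$, so $M$ lies within $2r^2$ of $U$. Adding a unit vector $u\perp S$ to $S$ lowers the potential by at least $r^4\|\pi_Wu\|^2$.

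**Claim 3** Every call in Step 1 satisfies (H1) and (H2) with this $W$.

**Claim 4** If Step 1 is completed, then for some model in the list the call in Step 2 satisfies (H1) and (H2) with this $W$.

Assume the claims, and let $\gamma=c_0\eta/\Lambda$. When (H1) and (H2) hold, a returned vector has $\|\pi_Wu\|\ge\gamma/2$ with probability at least $\gamma/2$. Removing its component in $E$ and normalizing does not decrease $\|\pi_Wu\|$. In that event, Step 3 lowers the potential by at least $r^4\gamma^2/4$.

We let the procedure run for $\lfloor4mR^2/(r^4\gamma^2)\rfloor+1$ rounds. This is a legitimate constant because $\gamma$ does not depend on $\dim S$. It bounds $\dim E$, and hence the lengths of the lists used. So in each round, with at least constant conditional probability, either a manifold is returned or the potential drops by the stated amount. The potential cannot drop in this way in every round, and the lemma follows.

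*Proof of Claim 3* We first place $M$ on a graph over $U$. By Lemma 2.2, some model in $U$ follows $M$. Let $\Pi$ be its nearest-point map, and let $F$ be given by Lemma 2.3 with $\Sigma=\mathrm{id}$. For $y\in U$ define
$$\varphi(y)=\chi\big(\|y-\Pi(y)\|^2/r^2\big)\,(I-\pi_U)F(y),$$
and extend $\varphi$ by zero away from the model. By (2), $\|D^i\varphi\|\le K_1r^{2-i}$ for $i\le2$ and a suitable $K_1$. Also $\varphi$ is supported inside the open ball of radius $R+1$.

For $a\in M$ we have $\Pi(\pi_Ua)=\Pi(a)$, and so $\varphi(\pi_Ua)=a-\pi_Ua$. As $\varphi$ is $1$-Lipschitz,
$$\|p-\pi_Up-\varphi(\pi_Up)\|\le2d(p,M)\qquad\text{for all }p.\tag{6}$$

Consider a call with parameter $b\ge4\sigma$. Let $g$ be the previous solution, or $0$ for the first call. Its residuals $e'_p=p-v_p-g(v_p)$ satisfy $\|(e'_p)\|_\tau\le4b$, and $\|D^ig\|\le7K_1r^{2-i}$ on $\Omega$. Multiplying $g$ by a radial cutoff gives (H1).

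For (H2), take $T=I-\pi_W$ and
$$f^*(v)=\varphi\big(v+\pi_Wg(v)\big),$$
extended by zero outside $\Omega$. The chain rule gives $\|f^*\|\le K_1r^2$, $\|Df^*\|\le2K_1r$, and $\|D^2f^*\|\le4K_1+7K_1^2r\le6K_1$. So $f^*$ conforms.

We have $T(p-v_p)=p-\pi_Up$. If $p$ has a site, then $\pi_Up=v_p+\pi_Wg(v_p)+\pi_We'_p$, and (6) gives
$$\|f^*(v_p)-T(p-v_p)\|\le2d(p,M)+K_1r\|e'_p\|=:t_p.$$
If $p$ has no site, then $\varphi(\pi_Up)=0$ and the same bound holds. Finally, $\|(t_p)\|_\tau\le2\sigma+4K_1rb\le b$. □

*Proof of Claim 4* Let $\mathcal O$ be a linear isometry that exchanges $W$ with a subspace of $Y$ and fixes everything orthogonal to both. Then $M'=\mathcal OM$ belongs to $\mathcal G$ and lies within $2r^2$ of $E$. Let $N$ be a model in the list that follows $M'$.

Put $T=I-\pi_W+\mathcal O\pi_W$, so that $\|Ty-y\|=\sqrt2\|\pi_Wy\|$. For $p\in P$ we have $Tp=\mathcal Op$, and hence
$$d(Tp,M')=d(p,M).$$

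The site of $p$ was computed without knowledge of $\pi_Wp$. The graph from Step 1 compensates for this. Apply Lemma 2.3 to $M'$ and $N$ with
$$\Sigma(y)=y-\mathcal O\pi_W\,g(\pi_Sy),$$
and call the resulting map $F^*$. For suitable $K_2$ and $K_3$, the map $f^*(y)=\chi(\|y-\Pi(y)\|^2/r^2)F^*(y)$ on $E$ conforms. The map $\Gamma=F^*\circ\Pi\circ\Sigma$ fixes $M'$ pointwise, and $D\Gamma(y)=\pi_{\Pi(y)}+O(r)$.

Let $p$ be near. Then it had a site in Step 1, and $\|p-v_p\|\le d(p,N)$. So all the points and segments below lie within $O(r^{3/2})$ of $x_p$. Put $z=Tp-\mathcal O\pi_We_p$. Since $\pi_Sz=v_p$,
$$\Sigma(z)=Tp-\mathcal O\pi_W\big(e_p+g(v_p)\big)=p-\pi_Wp.$$
This point has the same projection onto $E$ as $p$, and therefore the same nearest point in $N$. Hence $f^*(x_p)=\Gamma(z)$.

Let $a$ be the point of $M'$ nearest to $Tp$. The vector $Tp-a$ is normal to $M'$ at $a$. By (1), $T_aM'$ makes an angle $O(r)$ with the nearby tangent spaces of $N$. Integrating $D\Gamma$ from $a$ to $Tp$ therefore gives $\|\Gamma(Tp)-a\|=O(r)\,d(p,M)$. Also $\|\Gamma(z)-\Gamma(Tp)\|\le2\|\pi_We_p\|$. Together,
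$$\|f^*(x_p)-Tp\|\le(1+O(r))\,d(p,M)+2\|\pi_We_p\|.\tag{7}$$

Let $p$ be far. Its target lies in $Y$, so $T$ fixes it. Since $\|g\|=O(r^2)$,
$$d(p,N)\le d(Tp,M')+\sqrt2\|\pi_Wp\|+Kr^2\le d(p,M)+\sqrt2\|\pi_We_p\|+O(r^2).$$
As $r^2<\sqrt r\,d(p,N)$, this yields
$$d(p,N)\le(1+O(\sqrt r))\,d(p,M)+2\|\pi_We_p\|.\tag{8}$$
Inequalities (7) and (8) give (H2) with $t_p=(1+K_2\sqrt r)\,d(p,M)$, once $K_2$ is large enough.

For (H1), take $f_1=F^*-(T-I)\,g(\pi_SF^*)$, multiplied by the same cutoff. Its $C^2$ norm is $O(R/r^2)$. For near $p$, let $\delta_p$ be the left side of (7). Then $\|\pi_SF^*(x_p)-v_p\|\le\delta_p$, and so
$$f_1(x_p)=Tp-(T-I)g(v_p)+O(\delta_p)=p+(T-I)e_p+O(\delta_p).$$
With (7), (8) and $\|(e_p)\|_\tau\le8\sigma$, this shows that $f_1$ has loss $O(\sigma)$. So (H1) holds for large enough $K_3$. This proves the claim and the lemma. □

*Proof of Theorem 1.1* Rescaling changes $\Delta$ by a constant factor. Let $\sigma_0=r^2/\Delta^2$, and let $\sigma$ run through the $O(L)$ numbers $(1+r)^j\sigma_0$, $j\ge0$, up to $2n(\Delta+R)$. For each $\sigma$, repeat `Good-Manifold` a constant number of times, enough to raise the probability in Lemma 4.2 to $1/2$. Keep a manifold from the least successful $\sigma$.

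Let $\mathrm{opt}$ be the infimum of the fits over $\mathcal G$. With probability at least $1/2$, the least guess exceeding $\mathrm{opt}$ succeeds. If $\mathrm{opt}\ge\sigma_0$, Lemma 4.1 then bounds the fit by $(1+O(\sqrt r))\,\mathrm{opt}$.

If $\mathrm{opt}<\sigma_0$, that guess is $\sigma_0$. Whenever $\sigma_0$ succeeds, we make the fit zero as follows. The loss is at most $2\sigma_0$, so every point is near and $\|p-F(x_p)\|\le2\sigma_0$. Since $F$ is $2$-Lipschitz on $N$, the sites are at least $1/(4\Delta)$ apart. Add to $F$ the function
$$\sum_p\chi\big(\Delta^2\|x-x_p\|^2\big)\,\big(p-F(x_p)\big).$$
Its terms have disjoint supports, so its $C^2$ norm is $O(\sigma_0\Delta^2)=O(r^2)$. The new map still satisfies (2), so Lemma 2.4 applies, and its image contains $P$.

Taking $r=\varepsilon^2/C(k)$ for a large $C(k)$ and undoing the scaling completes the proof. □

## 5 Conclusion

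For fixed dimension, reach and volume, a manifold can be fitted to arbitrary data with relative error $1+\varepsilon$ in time nearly linear in $nd$, provided the geometric constraints are relaxed by $1\pm\varepsilon$. Three questions remain. Can the factors of $\log\Delta$ be removed, as they are in [8, 9]? Can the additional coordinates be avoided within the same time bound? What is the true dependence on $V/\rho^k$ and $\varepsilon$?

## Appendix: Proof of Theorem 1.2

Unless all the $y_p$ vanish, scale them so that $\max\|y_p\|=1$. The interpolant $\sum_p\chi(\Delta^2\|x-x_p\|^2)\,y_p$ shows that the infimum $\lambda^*$ of the norms lies between $1$ and $O(\Delta^2)$.

For each power $\lambda$ of $1+\varepsilon$ in this range, and the next one, apply Theorem 3.1(a) to the targets $y_p/\lambda$. Use $\tau=\infty$, $\Lambda=1$, $\eta=\varepsilon$ and $b=\varepsilon/\Delta^2$, with the conditions $\|D^if\|\le1$, $i\le2$, on the ball of radius $3/\varepsilon$. The call succeeds whenever $\lambda>\lambda^*$. So the least successful $\lambda$ is at most $(1+\varepsilon)\lambda^*$.

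Multiply its solution by $\chi(\varepsilon^2\|x\|^2/400)$. This gives a function on $\mathbb R^s$ of norm at most $1+O(\varepsilon)$ with the same values at the sites. The errors there are at most $2\varepsilon/\Delta^2$, and bumps as above remove them at a cost of $O(\varepsilon)$ in norm. Multiplying by $\lambda$ gives an interpolant of norm at most $(1+O(\varepsilon))\lambda^*$. Rescaling $\varepsilon$ proves the theorem. □

## References

1. Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. J. Comput. Syst. Sci. **74** (2008)
2. Ball, K., Carlen, E.A., Lieb, E.H.: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. **115** (1994)
3. Callahan, P.B., Kosaraju, S.R.: A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. J. ACM **42** (1995)
4. Clarkson, K.L., Woodruff, D.P.: Input sparsity and hardness for robust subspace approximation. In: Proc. FOCS (2015)
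5. Deshpande, A., Varadarajan, K.: Sampling-based dimension reduction for subspace approximation. In: Proc. STOC (2007)
6. Federer, H.: Curvature measures. Trans. Am. Math. Soc. **93** (1959)
7. Fefferman, C.: The $C^m$ norm of a function with prescribed jets II. Rev. Mat. Iberoam. **25** (2009)
8. Fefferman, C.: Nearly optimal interpolation of data in $C^2(\mathbb R^2)$. Part I. Rev. Mat. Iberoam. **28** (2012)
9. Fefferman, C., Klartag, B.: Fitting a $C^m$-smooth function to data I. Ann. Math. **169** (2009); II. Rev. Mat. Iberoam. **25** (2009)
10. Fefferman, C., Ivanov, S., Kurylev, Y., Lassas, M., Narayanan, H.: Reconstruction and interpolation of manifolds I: the geometric Whitney problem. Found. Comput. Math. **20** (2020)
11. Fefferman, C., Ivanov, S., Lassas, M., Narayanan, H.: Fitting a manifold of large reach to noisy data. arXiv:1910.05084
12. Fefferman, C., Ivanov, S., Lassas, M., Narayanan, H.: Fitting a manifold to data in the presence of large noise. arXiv:2312.10598
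13. Fefferman, C., Mitter, S., Narayanan, H.: Testing the manifold hypothesis. J. Am. Math. Soc. **29** (2016)
14. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Nav. Res. Logist. Q. **3** (1956)
15. Har-Peled, S., Varadarajan, K.: High-dimensional shape fitting in linear time. Discrete Comput. Geom. **32** (2004)
16. Lin, H., Mirrokni, V., Woodruff, D.P.: Nearly optimal strong coresets for $\ell_p$ subspace approximation. arXiv:2608.26047
17. Nash, J.: Real algebraic manifolds. Ann. Math. **56** (1952)
18. Niyogi, P., Smale, S., Weinberger, S.: Finding the homology of submanifolds with high confidence from random samples. Discrete Comput. Geom. **39** (2008)
19. Owhadi, H.: Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. SIAM Rev. **59** (2017)
20. Peng, R.: Approximate undirected maximum flows in $O(m\,\mathrm{polylog}(n))$ time. In: Proc. SODA (2016)
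21. Rakhlin, A., Sridharan, K.: Online learning with predictable sequences. In: Proc. COLT (2013)
22. Sherman, J.: Nearly maximum flows in nearly linear time. In: Proc. FOCS (2013)
23. Shyamalkumar, N.D., Varadarajan, K.: Efficient subspace approximation algorithms. Discrete Comput. Geom. **47** (2012)
24. Sohler, C., Woodruff, D.P.: Strong coresets for $k$-median and subspace approximation: goodbye dimension. In: Proc. FOCS (2018)
25. Whitney, H.: Analytic extensions of differentiable functions defined in closed sets. Trans. Am. Math. Soc. **36** (1934)
26. Yao, Z., Su, J., Li, B., Yau, S.-T.: Manifold fitting. arXiv:2304.07680
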